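# How Many Experts Does Optimal Transport Aggregation of Mixture-of-Experts Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chamroukhi and Pham aggregate local mixture-of-experts (MoE) models by reducing their average to one softmax-gated model with $K$ experts, under an expected transportation divergence. We determine how large $K$ must be, in the worst case, to bring this divergence down to $\varepsilon$. The local models have at most $J$ experts and $d$ covariates, and the experts are logistic, or Gaussian with a common variance. The relaxed problem, which allows arbitrary gates, needs only about $\varepsilon^{-1/2}$ experts. For softmax gates we prove
$$\log K\asymp s\log\frac{J}{s\varepsilon^2},\qquad s=\min\{d,\varepsilon^{-2}\},$$
with universal constants. In fixed dimension we obtain the exact order $K\asymp J^d\varepsilon^{-d-1/2}$. Thus a budget independent of the dimension and of the number of machines exists, but it is $J^{\Theta(\varepsilon^{-2})}$. The worst-case gap between the reduction problem and its relaxation is of order $\sqrt{\log J/\log K}$. The fixed-dimension order persists, up to logarithms, for uniform covariates.

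**Keywords:** Mixture-of-Experts; Mixture Reduction; Optimal Transport; Softmax Gating; Approximation Rates

## 1 Introduction

In one-shot distributed learning, each machine fits a model and a server combines the fits. For MoE models (Jacobs et al., 1991), Chamroukhi and Pham (2023) form the weighted average $\bar f^W$ of the local densities. They then look for the $K$-expert model closest to it in an expected transportation divergence. To compute it, they first allow arbitrary gates, and afterwards fit a softmax network to the gates found. Their Proposition 4.2 bounds the loss in this second step by a quantity that is evaluated after the fit.

Their consistency theorem covers machines that all estimate the same $K$-expert model. The method is also applied to machines that disagree, as with multi-site data. The server then has to choose $K$. *How many experts are needed before a good reduction exists at all?*

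Two answers suggest themselves. One is the total number of local experts, since $\bar f^W$ is a mixture of them. The other is $\varepsilon^{-1/2}$ for accuracy $\varepsilon$, which suffices for the relaxed problem. We show that both can be exponentially too small, and we find the correct answer.

**Related work.** Reduction by a transportation divergence was developed for unconditional mixtures by Zhang and Chen (2022) and analysed further by Zhang, Tan and Chen (2024). There the weights are free and the relaxation is exact. Approximation theory for MoE models provides density theorems (Nguyen et al., 2021) and upper bounds for smooth or Lipschitz regression functions (Jiang and Tanner, 1999; He et al., 2026). Our targets obey no uniform smoothness bound, and the loss compares mixing measures.

The closest result we know is due to Usami et al. (2026): a single softmax attention head needs $2^d$ atoms to equal a sum of $d$ coordinate sigmoids. That theorem concerns exact equality, and its proof passes to infinity along rays. For hard gates, Montúfar, Ren and Zhang (2022) count exactly the regions created by superposing several gates; see Su and Liu (2026) for attention. Exact representation costs grow without bound with the number of models. Here an error is allowed, the domain is bounded, and the reduced model may use soft gates and affine experts. We obtain matching bounds in accuracy, dimension and local size, uniformly in the number of models. To our knowledge these rates are new. Borrowed tools are credited where they are used.

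### 1.1 Mixture-of-Experts context

Covariates lie in $\mathcal X=[0,1]^d$. A model $g\in\mathcal M_K$ has the form
$$g(y|x)=\sum_{k=1}^K\pi_k(x)\,\varphi(y;b_k(x)),\qquad \pi_k=\frac{e^{\ell_k}}{\sum_j e^{\ell_j}},$$
where the logits $\ell_k$ and the experts $b_k$ are arbitrary affine functions. Its mixing measure at $x$ is $\nu^g_x=\sum_k\pi_k(x)\delta_{b_k(x)}$. Splitting an expert shows that $\mathcal M_K\subset\mathcal M_{K+1}$.

We use the cost $(a-b)^2$ between $\varphi(\cdot;a)$ and $\varphi(\cdot;b)$. For Gaussian experts with common variance $\sigma^2$, this is $2\sigma^2$ times the KL divergence.

All lower bounds are proved for the smaller cost $\min\{(a-b)^2,1\}$. For logistic experts with $a\in[0,1]$, the KL divergence lies between constant multiples of these two costs, so the results carry over after rescaling $\varepsilon$. The lower bounds also allow reduced Gaussian experts to choose their own variances, since then $\mathrm{KL}\ge\frac12\log(1+(a-b)^2/\sigma^2)$.

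### 1.2 Main contributions

i) We determine the logarithm of the required number of experts up to universal constants, jointly in $\varepsilon$, $d$ and $J$.

ii) In fixed dimension we determine the number itself up to constants.

iii) We deduce the worst-case order of the gap between the reduction problem and its relaxation.

iv) We show that the fixed-dimension exponents, and exponential growth in $d$, already occur for uniform covariates.

## 2 Reducing an average of mixture-of-experts

### 2.1 Problem setting

An *instance of type $(d,J)$*, with $J\ge2$, consists of a law $\mu$ with a density on $\mathcal X$ and a convex combination $\bar f^W=\sum_{m=1}^M\lambda_m\widehat f_m$ of models $\widehat f_m\in\mathcal M_J$. The number $M$ is arbitrary. To fix the scale, all local experts map $\mathcal X$ into $[0,1]$.

Put $\nu^W_x=\sum_m\lambda_m\nu_x^{\widehat f_m}$. The divergence of Chamroukhi and Pham and its relaxation are
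$$\mathcal T(g)=\mathbb E\,W_2^2(\nu^W_x,\nu^g_x),\qquad \mathcal R(g)=\mathbb E\int\min_k(a-b_k(x))^2\,\nu^W_x(da),$$
where $x\sim\mu$ and $W_p$ is the Wasserstein distance on the line. By their Proposition 3.2, $\inf\mathcal R$ is the infimum of $\mathcal T$ over models with arbitrary measurable gates.

**Definition 2.1 (Reduction size).** $K^*(\varepsilon;d,J)$ is the least $K$ such that $\inf_{g\in\mathcal M_K}\mathcal T(g)\le\varepsilon$ for every instance of type $(d,J)$.

Throughout, $c$ and $C$ are positive universal constants, and $\asymp_d$ allows constants that depend on $d$.

### 2.2 Key challenges

The relaxed problem needs few experts. Constant experts at the points $(2k-1)/(2K)$ give
$$\inf_{g\in\mathcal M_K}\mathcal R(g)\le\frac1{4K^2}.\tag{1}$$
The difficulty lies in the gates, because an average of softmax gates is in general not a softmax gate.

Counting parameters does not give the lower bounds: our hard instances can have far fewer parameters than their reductions. Counting regions does not suffice either. A soft gate varies inside a region, and small errors may be made everywhere.

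## 3 The size of an optimal transport reduction

### 3.1 Matching bounds

**Theorem 3.1 (Reduction size).** *Let $d\ge1$ and $J\ge2$.*

*(i) For $0<\varepsilon\le\varepsilon_0:=10^{-7}$ and $s=\min\{d,\varepsilon^{-2}\}$,*
$$c\,s\log\frac J{s\varepsilon^2}\ \le\ \log K^*(\varepsilon;d,J)\ \le\ C\,s\log\frac J{s\varepsilon^2}.$$

*(ii) For $0<\varepsilon\le1/(800d)$,*
$$\frac1{80\sqrt\varepsilon}\Big(\frac J{3200\,d\,\varepsilon}\Big)^d\ \le\ K^*(\varepsilon;d,J)\ \le\ \frac3{\sqrt\varepsilon}\Big(\frac{800\,J}{\sqrt d\,\varepsilon}\Big)^d.$$

*The lower bounds hold already for any given number $M\ge4\varepsilon^{-2}$ of equally weighted machines, each with constant experts and a gate that reads one covariate.*

The numerical constants have not been optimized. The proof is in Section A.6. The two extreme regimes compare with the relaxation as follows.

| Problem | Experts needed for accuracy $\varepsilon$ |
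|---|---|
| Arbitrary gates | $O(\varepsilon^{-1/2})$ |
| Softmax gates, $d$ fixed | $\Theta_d(J^d\varepsilon^{-d-1/2})$ |
| Softmax gates, $d\ge\varepsilon^{-2}$ | $J^{\Theta(\varepsilon^{-2})}$ |

The order in (ii) is a product of two factors. The gate must separate about $(J/\varepsilon)^d$ regions, and each region needs about $\varepsilon^{-1/2}$ experts. An arbitrary gate can reuse the same experts in all regions, whereas a softmax gate cannot.

### 3.2 The loss due to the relaxation

Let $\Delta(K;d,J)$ be the supremum of $\inf_{\mathcal M_K}\mathcal T-\inf_{\mathcal M_K}\mathcal R$ over instances of type $(d,J)$.

**Corollary 3.2.** *For $K\ge J$ and $K$ larger than a universal constant,*
$$\sup_d\Delta(K;d,J)\asymp\sqrt{\frac{\log J}{\log K}}.$$
*For $K\ge J^d$ and $K$ larger than a constant depending on $d$,*
$$\Delta(K;d,J)\asymp_d(J^d/K)^{2/(2d+1)}.$$

The proof is in Section A.6. Every procedure with output in $\mathcal M_K$ incurs this gap in the worst case. In particular, optimizing the gates and the experts jointly would not remove it.

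### 3.3 Uniform covariates

The lower bounds above use a specially designed covariate law. A different argument applies to the uniform law.

**Theorem 3.3.** *Let $\mu$ be uniform on $[0,1]^d$, let $J\ge2$, and let $\varepsilon\le c/d^3$. There is an instance of type $(d,J)$ with this law for which every $g\in\mathcal M_K$ with $\mathcal T(g)\le\varepsilon$ satisfies*
$$K\ge\frac1{80\sqrt\varepsilon}\Big(\frac{cJ}{d^5\,\varepsilon\log^2(K/\varepsilon)}\Big)^d.$$

The proof is in Section A.7. For fixed $d$, this matches Theorem 3.1(ii) up to a factor $\log^{2d}(J/\varepsilon)$. For $J=2$ and $\varepsilon$ a small constant times $d^{-7}$, it gives $K\ge2^d$.

## 4 Two constructions of a reduced model

The first construction keeps a random subset of the machines, as in Maurey's sampling argument (see Barron, 1993). It then puts their gates over a common denominator, as in exact fusion.

**Proposition 4.1.** *For every instance and every $N\ge1$, some $g\in\mathcal M_{NJ^N}$ has $\mathcal T(g)\le1/(2\sqrt N)$.*

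When $\varepsilon$ is below $d^{-1/2}$, it is better to use the sampled machines to partition $\mathcal X$. A first sample attaches to each $x$ an anchor point at which most machines behave as they do at $x$. A second sample estimates the remaining difference. This improves the error from $N^{-1/2}$ to $\sqrt d/N$. The variance reduction is in the spirit of Makovoz (1996).

**Proposition 4.2.** *If $\varepsilon\le d^{-1/2}$, then $K^*(\varepsilon;d,J)\le3\varepsilon^{-1/2}\big(800J/(\varepsilon\sqrt d)\big)^d$. Constant experts suffice.*

The proofs are in Sections A.2 and A.3.

## 5 Instances that resist reduction

In the hard instances, each machine switches between a low and a high expert at thresholds along one coordinate. The covariates lie close to the thresholds, at random distances spread over many orders of magnitude.

At such scales, every softmax gate behaves like a partition of a cube of signs into subcubes, whatever its parameters. A small error forces these subcubes to fix most signs. One expert can serve such subcubes at only a few grid points. This gives the following bound.

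**Proposition 5.1.** *Let $r\ge1$ and $0\le j^*<d$ be integers with $\varepsilon\le\sqrt{j^*+1}/(800\,d\,r)$, and put $n=r(J-1)$. Then*
$$K^*(\varepsilon;d,J)\ge\frac1{80\sqrt\varepsilon}\cdot\frac{n^{d-j^*}}{\sum_{j\le j^*}\binom dj}.$$

The proof is in Sections A.4 and A.5.

**Scope of the results.** These are worst-case statements about the population objective, with no bound on the gating parameters. The hard instances have sharp local gates that disagree with each other. They do not conflict with consistency when all machines estimate one model.

## 6 Conclusion and discussion

An average of MoE models can always be reduced to a size that depends only on the accuracy and on the local model size. That size is $J^{\Theta(\varepsilon^{-2})}$, and it becomes $\Theta_d(J^d\varepsilon^{-d-1/2})$ in fixed dimension. The relaxed objective detects neither rate, so a small value of $\mathcal R$ alone does not justify a choice of $K$.

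Three points remain open. The bases of the two powers in Theorem 3.1(ii) differ by a factor of order $\sqrt d$. The sharp dimension-free rate for uniform covariates is unknown. Finally, our upper bounds do not cover local Gaussian experts with unequal variances.

## Appendix A: Proofs

Section A.1 collects two lemmas. Sections A.2 and A.3 prove the upper bounds, and Sections A.4 and A.5 prove Proposition 5.1. Section A.6 combines them, and Section A.7 treats uniform covariates.

### A.1 Two lemmas

Let $\mathcal W$ be the optimal transport cost for $\min\{(a-b)^2,1\}$. Then $\mathcal W\le W_2^2$. For laws on $[0,1]$ with distribution functions $F$ and $F'$, we have $\mathcal W=W_2^2\le W_1=\int|F-F'|$.

Given $j_0\ge1$, let $\mathbb T$ be the set of multiples of $2^{-j_0}$ in $(0,1)$. Put $v_t=4^{-j}$ when $t$ is an odd multiple of $2^{-j}$, and let $\|F\|=\sum_{t\in\mathbb T}v_t|F(t)|$. Part (c) below is a one-dimensional form of the usual dyadic bound (Dereich et al., 2013).

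**Lemma A.1.**

*(a) Let $\nu_x$ be the mean of a random kernel from $\mathcal X$ to $[0,1]$. Some average $\widehat\nu_x$ of $N$ realizations satisfies $\mathbb E\,W_1(\nu_x,\widehat\nu_x)\le1/(2\sqrt N)$.*

*(b) $\mathcal W(\nu,\nu'')\le\mathcal W(\nu',\nu'')+2W_1(\nu,\nu')$.*

*(c) For laws on $[0,1]$, $W_2^2\le4^{-j_0}+4\|F-F'\|$.*

*(d) If $\nu$ has density at most $4$, then $\mathcal W(\nu,\sum_k\pi_k\delta_{b_k})\ge\sum_k\pi_k^3/192$.*

*Proof.* (a) For independent draws, $\widehat F_x(t)$ is unbiased with variance at most $1/(4N)$. Integrate over $t$ and $x$.

(b) Glue optimal plans, and use that the cost is $2$-Lipschitz in $a$.

(c) Under the monotone coupling $(Y,Y')$, the event $\min(Y,Y')\le t<\max(Y,Y')$ has probability $|F(t)-F'(t)|$. Suppose $2^{-j}<|Y-Y'|\le2^{1-j}$ with $j\le j_0$. Then this event occurs for some multiple $t\in\mathbb T$ of $2^{-j}$, and $|Y-Y'|^2\le4v_t$. Take expectations.

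(d) Sending mass $\pi_k$ to one point costs at least $\int_{|y|\le\pi_k/8}4y^2\,dy=\pi_k^3/192$. ∎

A *convex labeling* is a map on $\mathcal X$ with finitely many values and convex level sets. The *cells* of a list of labelings are the nonempty level sets of the joint map. The next lemma adapts the sampling argument for convex programs (Gärtner and Welzl, 2001; Calafiore and Campi, 2005).

**Lemma A.2.** *Fix a finite family of convex labelings. For each list $L_1,\dots,L_N$ from this family, one can choose a point $\psi(x)$ in the cell of $x$, depending only on that cell, so that the following hold.*

*(a) If $L_1,\dots,L_{N+1}$ are i.i.d., then for every $x$,*
$$\mathbb P\{L_{N+1}(\psi(x))\ne L_{N+1}(x)\}\le d/(N+1).$$

*(b) If the numbers of values of $L_1,\dots,L_N$ sum to at most $V$, where $V\ge d$, there are at most $(eV/d)^d$ cells.*

*Proof.* Let $\mathcal Y$ contain one point from each cell of the whole family. Put
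$$C_L(x)=\operatorname{conv}\{y\in\mathcal Y:L(y)=L(x)\}.$$
This set is compact, lies in the level set of $x$, and depends on $x$ only through $L(x)$. For fixed $x$, all these sets have a common point.

For an index set $I$, let $\psi_I$ be the point of least Euclidean norm in $\bigcap_{i\in I}C_{L_i}(x)$, with $\psi_\emptyset=0$. Define $\psi(x)=\psi_{[N]}$.

There is a set $B\subset I$ with $|B|\le d$ and $\psi_B=\psi_I$. This is clear if $\psi_I=0$. Otherwise the open ball of radius $|\psi_I|$ about the origin misses $\bigcap_{i\in I}C_{L_i}(x)$. By Helly's theorem, at most $d+1$ of these convex sets already have empty intersection. One of them must be the ball, and the others give $B$.

For (a), take $I=[N+1]$. If $i\notin B$, then $\psi_{I\setminus\{i\}}=\psi_I\in C_{L_i}(x)$. So at most $d$ indices satisfy $L_i(\psi_{I\setminus\{i\}})\ne L_i(x)$, and exchangeability gives the bound.

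For (b), a cell is determined by its point $\psi$, which is determined by at most $d$ pairs $(i,L_i(x))$. There are at most $\sum_{j\le d}\binom Vj\le(eV/d)^d$ choices. ∎

### A.2 Proof of Proposition 4.1

By Lemma A.1(a), some average of $N$ local models, with repetitions allowed, is within $1/(2\sqrt N)$ of $\nu^W$ in expected $W_1$. The same bound then holds in expected $W_2^2$.

Write $\ell_{ik}$ and $b_{ik}$ for their logits and experts. Index new experts by $(i,k_1,\dots,k_N)\in[N]\times[J]^N$. Give this index the logit $\sum_j\ell_{jk_j}$ and the expert $b_{ik_i}$. Under the resulting gate, $i$ is uniform and the $k_j$ independently follow the local gates. The mixing measure is therefore exactly the chosen average. ∎

### A.3 Proof of Proposition 4.2

Let $j_0$ be the least integer with $4^{-j_0}\le\varepsilon/2$, so that $2^{j_0}\le3/\sqrt\varepsilon$. Let $N=\lceil48\sqrt d/\varepsilon\rceil$, so that $d\le N\le49\sqrt d/\varepsilon$.

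**Step 1: hard gates.** A *hard model* outputs $Y(x)=b_{k(x)}(x)$, where $k(x)$ is the first maximizer of $J$ affine logits. If independent standard Gumbel variables are added to the logits, the maximizer follows the softmax law. So $\nu^W_x$ is the law of $Y(x)$ for a random hard model.

By Lemma A.1(a) and (b), we may replace $\nu^W_x$, at arbitrarily small cost, by a finite mixture $\nu_x$ of hard models. It suffices to approximate $\nu_x$ within $0.98\,\varepsilon$ using constant experts in $[0,1]$. Let $F_x$ be its distribution function.

**Step 2: two samples.** Put $S=\sum_{t\in\mathbb T}v_t^{2/3}$ and $p_t=v_t^{2/3}/S$. Then
$$S\le\sum_{j\ge1}2^{j-1}2^{-4j/3}<2,\qquad\sum_t v_t^2/p_t^2=S^3<8.$$

A *probe* is a hard model drawn from the mixture, together with an independent threshold $t\sim p$. Put $y(x)=\mathbf 1\{Y(x)\le t\}$. The map $L(x)=(k(x),y(x))$ is a convex labeling, and there are finitely many possible probes.

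Draw $2N$ independent probes. Let $z=\psi(x)$ be the point that Lemma A.2 assigns using the first $N$. Define
$$\widehat F_x(t)=F_z(t)+\frac1{Np_t}\sum_{i=N+1}^{2N}\mathbf 1\{t_i=t\}\,\big(y_i(x)-y_i(z)\big).$$

Condition on the first $N$ probes. Then $\widehat F_x(t)$ has mean $F_x(t)$ and variance at most $\rho_t/(Np_t^2)$. Here $\rho_t$ is the probability that a new probe has threshold $t$ and $y(x)\ne y(z)$. Lemma A.2(a) gives $\mathbb E\sum_t\rho_t\le d/N$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|\widehat F_x-F_x\|\le\frac1{\sqrt N}\,\mathbb E\sum_t\frac{v_t}{p_t}\sqrt{\rho_t}\le\frac{\sqrt{8d}}N.$$
Fix probes for which this bound holds on average over $x\sim\mu$.

**Step 3: one measure per cell.** Consider the labelings $k_i(x)$ and $\mathbf 1\{b_{ik}(x)\le t_i\}$, for $i\le2N$ and $k\le J$. They take at most $6NJ$ values in total. By Lemma A.2(b), the number of their cells is at most
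$$(6eNJ/d)^d\le\big(800J/(\varepsilon\sqrt d)\big)^d.$$

The vector $\widehat F_x$ is constant on each cell $P$. Among laws on $\mathbb T\cup\{1\}$, choose $\nu_P$ whose distribution function $F_P$ is closest to this vector in $\|\cdot\|$. Rounding $\nu_x$ upward to this grid preserves $F_x$ on $\mathbb T$. Hence $\|F_P-F_x\|\le2\|\widehat F_x-F_x\|$ for $x\in P$. By Lemma A.1(c),
$$\mathbb E\,W_2^2(\nu_x,\nu_{P(x)})\le\frac\varepsilon2+\frac{8\sqrt{8d}}N<0.98\,\varepsilon.$$

**Step 4: one softmax gate.** Consider the convex function
$$\sum_{i=1}^{2N}\Big[\max_k\ell_{ik}(x)+\sum_k\max\{0,\,b_{ik}(x)-t_i\}\Big].$$
On a cell $P$, the first maximizing term of each maximum is fixed. Let $A_P$ be the affine function obtained by adding these terms.

Another cell $P'$ selects a different term in some maximum. The two terms are distinct functions, since the later of two identical terms is never selected. So they agree only on a null set. It follows that $A_P(x)>A_{P'}(x)$ for almost every $x\in P$.

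For each cell $P$ and each atom $a$ of $\nu_P$, create the constant expert $a$ with logit $\beta A_P(x)+\log\nu_P(\{a\})$. As $\beta\to\infty$, the mixing measure converges to $\nu_{P(x)}$ almost everywhere. There are at most $2^{j_0}$ experts per cell, and dominated convergence completes the proof. ∎

### A.4 Instances built from step functions

Let $n=r(J-1)$. Split the thresholds $j/(n+1)$, $j\in[n]$, into $r$ consecutive blocks of size $J-1$. For $a\in[r]$, let $h_a:[0,1]\to\{0,1\}$ jump by $(-1)^j$ at each threshold $j/(n+1)$ of block $a$, and nowhere else. The average
$$H=\frac1r\sum_{a=1}^rh_a$$
alternates between two values at distance $1/r$, on $n+1$ steps of equal length.

Below, $\nu_x$ is the law of a random function $Y(x)=y_0+y_1h_a(x_i)\in[0,1]$, chosen so that $\nu_x$ has density at most $4$. Given $g$, put $w(x)=\mathcal W(\nu_x,\nu_x^g)$. Draw $x\sim\mu$, and then draw $Z$ from the gate $\pi(x)$ of $g$.

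**Lemma A.3.** *Let $\mu$ have a density, and let $M\ge4\varepsilon^{-2}$. There is an instance of type $(d,J)$, with $M$ equally weighted machines, having the following property. If $\inf_{\mathcal M_K}\mathbb E\,\mathcal W(\nu^W_x,\nu_x^g)\le\varepsilon$, then some $g\in\mathcal M_K$ satisfies*
$$\mathbb E\,w\le2\varepsilon,\qquad\mathbb P\{\pi_Z(x)>40\sqrt\varepsilon\}\le0.24.\tag{2}$$

*Proof.* Lemma A.1(a) gives $M$ realizations of $Y$ with expected $W_1$ error at most $\varepsilon/4$. Consider a step function of $x_i$ with thresholds $\tau_1<\dots<\tau_{J-1}$. It is almost everywhere the limit, as $\beta\to\infty$, of models with constant experts and logits $\beta\sum_{j<k}(x_i-\tau_j)$, $k\in[J]$.

For large $\beta$ we thus obtain an instance with $\mathbb E\,W_1(\nu_x,\nu_x^W)\le\varepsilon/3$. Lemma A.1(b) gives the first inequality. Lemma A.1(d) then gives $\mathbb E\,\pi_Z^2\le384\,\varepsilon$, and Markov's inequality gives the second. ∎

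### A.5 Proof of Proposition 5.1

Take $Y(x)=y_0+\frac34h_a(x_i)$, with $(y_0,a,i)$ uniform on $[0,\frac14]\times[r]\times[d]$. Then
$$\nu_x=(1-p(x))\,\mathrm{Unif}[0,\tfrac14]+p(x)\,\mathrm{Unif}[\tfrac34,1],\qquad p(x)=\frac1d\sum_iH(x_i).$$

Rescale the cube by $n+1$, so that the thresholds become $1,\dots,n$. For a large number $R$, let $\mu$ be the law of
$$x_i=u_i+\xi_ie^{-t_i},\qquad(u,\xi,t)\text{ uniform on }[n]^d\times\{\pm1\}^d\times[1,1+R]^d.$$
This law has a density. For some function $p_0$,
$$p(x)=p_0(u)+\frac1{2dr}\sum_i(-1)^{u_i}\xi_i.\tag{3}$$

Let $K=K^*(\varepsilon;d,J)$. It is finite by Proposition 4.1 and does not depend on $R$. For each $R$, Lemma A.3 supplies $g\in\mathcal M_K$ satisfying (2). All $o(1)$ terms below refer to $R\to\infty$ and are uniform in $g$.

**Step 1: separation of scales.** Let $\mathcal A$ consist of the affine functions $\ell_k-\ell_j$ and $b_k$ of $g$. Call $t$ *separated* if the following holds for every $A=a_0+\sum_ia_ix_i$ in $\mathcal A$, every $u\in[n]^d$, and every $i$ with $a_i\ne0$. None of the numbers
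$$1,\qquad|A(u)|,\qquad|a_{i'}|e^{-t_{i'}}\quad(i'\ne i)$$
is within a factor $R$ of $|a_i|e^{-t_i}$.

Each requirement excludes an interval of $t_i$ of length at most $2\log R$. The number of requirements is bounded in terms of $K$, $d$ and $n$. So $t$ is separated with probability $1-o(1)$.

Fix a separated $t$, and put $\rho_A=\max_i|a_i|e^{-t_i}$. Each $A\in\mathcal A$ is of one of two kinds.

- It is *flat* if $\rho_A<1/R$. Then $|A(x)-A(u)|\le d/R$.
- It is *steep* if $\rho_A>R$. Then one coordinate $i$ attains $\rho_A$, and the other terms are below $\rho_A/R$.

For steep $A$ and given $u$, there are two cases. If $|A(u)|>R\rho_A$, the sign of $A(x)$ does not depend on $\xi$. Otherwise $|A(u)|<\rho_A/R$, and $A(x)$ has the sign of $a_i\xi_i$. In this second case we say that $A$ *tests $i$ at $u$*. In both cases $|A(x)|\ge R/2$.

**Step 2: subcubes.** Declare experts $j$ and $k$ equivalent if $\ell_k-\ell_j$ is flat. This relation is transitive because $\rho$ is a seminorm and $2/R<R$. It does not depend on $u$ or $\xi$. Logits from different classes differ by at least $R/2$.

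For a class $G$, let $Q(G,u)$ be the set of $\xi$ for which the largest logit belongs to $G$. For each $u$, these sets partition $\{\pm1\}^d$.

Call $k\in G$ *leading at $u$* if $\ell_k(u)\ge\max_{j\in G}\ell_j(u)-R/4$. Since $R/4+d/R<R/2$, any leading $k$ satisfies
$$Q(G,u)=\{\xi:\ \ell_k(x)>\ell_j(x)\text{ for all }j\notin G\}.\tag{4}$$
So a nonempty $Q(G,u)$ is a subcube. Its fixed coordinates are those tested at $u$ by some $\ell_k-\ell_j$ with $j\notin G$.

On $Q(G,u)$, every expert other than the leading members of $G$ has weight at most $e^{-R/5}$. Weight ratios inside $G$ vary by factors $1+o(1)$. Hence the whole gate is constant on $Q(G,u)$ up to $o(1)$.

Let $D$ be the number of free coordinates of the subcube containing $\xi$. Put $D=0$ if $t$ is not separated.

**Step 3: few coordinates are free.** Put $q(x)=\sum_k\pi_k(x)\mathbf 1\{b_k(u)>1/2\}$. Call a pair $(a,k)$, with $a$ in the support of $\nu_x$, *mismatched* if exactly one of $a$ and $b_k(u)$ exceeds $1/2$. Every transport plan gives mismatched pairs a mass of at least $|p(x)-q(x)|$.

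A mismatched pair has $|a-b_k(x)|\ge1/5$. Indeed, a flat $b_k$ moves by at most $d/R$, and a steep one has $|b_k(x)|\ge R/2$. Thus $w(x)\ge|p(x)-q(x)|/25$.

Condition on $t$, $u$ and the subcube. Then $q$ is constant up to $o(1)$. By (3), $p$ is a constant plus $\Sigma/(2dr)$, where $\Sigma$ is a sum of $D$ independent signs. By symmetry and Hölder's inequality,
$$\inf_a\mathbb E|\Sigma-a|=\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\sqrt{D/3}\qquad(D\ge1).$$
Therefore $2\varepsilon\ge\mathbb E\sqrt D/(90dr)-o(1)$. The hypothesis on $\varepsilon$ now gives
$$\mathbb P\{D>j^*\}\le0.225+o(1).\tag{5}$$

**Step 4: an expert serves few grid points.** Fix a separated $t$, and order the coordinates so that $t_1\le\dots\le t_d$. Fix an expert $k$ in a class $G$. Let $U_k$ be the set of $u$ at which $k$ is leading and $Q(G,u)\neq\emptyset$.

*Claim.* If $u\in U_k$ and coordinate $i$ is fixed in $Q(G,u)$, then $u_i$ is the minimum or the maximum of
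$$\{u_i':\ u'\in U_k,\ u'_{i'}=u_{i'}\text{ for all }i'>i\}.$$

To prove this, let $A=\ell_k-\ell_j$, with $j\notin G$, test $i$ at $u$. Then $|A(u)|<\rho_A/R$ and $\rho_A\le|a_i|/e$. For $i'<i$, separation gives
$$|a_{i'}|\le|a_i|e^{t_{i'}-t_i}/R\le|a_i|/R.$$
Take $u'$ as in the claim. By (4), $A(x')>0$ for some $x'$ of the form $x'_l=u'_l+\xi'_le^{-t_l}$. Expanding around $u$,
$$0<A(x')\le a_i(u_i'-u_i)+|a_i|\Big(\frac{1+d/R}e+\frac{dn}R\Big).$$
The bracket is less than $1$ for large $R$. So the integer $\operatorname{sign}(a_i)(u_i'-u_i)$ is nonnegative, which proves the claim.

Now prescribe a set of $j$ free coordinates, and read $u\in U_k$ from coordinate $d$ down to coordinate $1$. A free coordinate has at most $n$ possible values. By the claim, a fixed coordinate has at most two. So at most $n^j2^{d-j}$ points of $U_k$ have this free set.

Each such point, together with its subcube, has probability $n^{-d}2^{j-d}$. Hence
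$$\mathbb P\{u\in U_k,\ \xi\in Q(G,u),\ D\le j^*\mid t\}\le n^{j^*-d}\sum_{j\le j^*}\binom dj.\tag{6}$$

**Conclusion.** Consider the event that $t$ is separated, $Z$ is a leading member of the class with the largest logit, $D\le j^*$, and $\pi_Z(x)\le40\sqrt\varepsilon$. By Steps 1 and 2, (2) and (5), its probability is at least $1-0.24-0.225-o(1)$. This exceeds $1/2$ for large $R$.

On the other hand, the part of this event where $Z=k$ has probability at most $40\sqrt\varepsilon$ times the right side of (6). Summing over $k$ gives
$$\frac12\le40\sqrt\varepsilon\,K\,n^{j^*-d}\sum_{j\le j^*}\binom dj.\qquad∎$$

### A.6 Proofs of Theorem 3.1 and Corollary 3.2

**Part (ii).** The upper bound is Proposition 4.2. For the lower bound, apply Proposition 5.1 with $j^*=0$ and $r=\lfloor1/(800d\varepsilon)\rfloor$. Then $n\ge J/(3200d\varepsilon)$.

**Part (i), upper bound.** If $d\ge\varepsilon^{-2}$, apply Proposition 4.1 with $N=\lceil1/(4\varepsilon^2)\rceil$. Otherwise apply Proposition 4.2. Its prefactor is absorbed because
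$$2\log(1/\varepsilon)=\log d+\log\frac1{d\varepsilon^2}\le Cd\log\frac J{d\varepsilon^2}.$$

**Part (i), lower bound.** The reduction size is nondecreasing in $d$. To see this, add independent uniform covariates that the machines ignore. For any reduced model, some fixed value of these covariates gives a model in the original variables with no larger error.

We may therefore work in dimension $d'=\min\{d,\lfloor(\varepsilon_0/\varepsilon)^2\rfloor\}$, which satisfies $\varepsilon_0^2s/2\le d'\le s$. Put $\theta=1/(\varepsilon\sqrt{d'})\ge10^7$.

Proposition 5.1 applies with $j^*=\lfloor d'/2\rfloor$ and $r=\lfloor\theta/1200\rfloor$. Since $n\ge J\theta/4800$ and $80\sqrt\varepsilon\le1$,
$$K^*\ge(n/4)^{d'/2}\ge(J\theta^{1/3})^{d'/2}\ge\Big(\frac J{s\varepsilon^2}\Big)^{d'/12}.$$
The last sentence of the theorem follows from the construction in Lemma A.3. ∎

**The corollary.** For the first upper bound, apply Proposition 4.1 with $N=\lfloor\log K/(2\log J)\rfloor$, for which $NJ^N\le K$. If $N=0$, use $\inf\mathcal T\le1$.

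For the first lower bound, take $\varepsilon=c'\sqrt{\log J/\log K}$ and $d=\lceil\varepsilon^{-2}\rceil$. If $c'$ is a small enough universal constant, part (i) gives $K^*>K$. So some instance has $\inf\mathcal T>\varepsilon$. By (1), $\inf\mathcal R\le\varepsilon/2$ once $K$ is large.

For fixed $d$, apply part (ii) in the same way, with $\varepsilon$ a large or a small multiple of $(J^d/K)^{2/(2d+1)}$. If the large multiple exceeds $1/(800d)$, use $\inf\mathcal T\le1$. The bound (1) is again negligible, since $(J^d/K)^{2/(2d+1)}\ge K^{-2/3}$. ∎

### A.7 Proof of Theorem 3.3

The idea is that a model with few experts has a gate that is nearly polynomial along some long segment. A polynomial of low degree cannot follow the oscillations of $H$.

Let $I_j=[\frac{2j-2}{4d},\frac{2j-1}{4d}]$ for $j\in[2d]$. These intervals are separated by gaps of length $1/(4d)$. Take
$$Y(x)=y+\frac{4i-4+2h_a(x_i)}{4d},\qquad(y,a,i)\text{ uniform on }[0,\tfrac1{4d}]\times[r]\times[d].$$
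Then $\nu_x$ has density at most $4$, is supported on $\bigcup_jI_j$, and satisfies $\nu_x(I_{2i})=H(x_i)/d$. The integer $r$ is chosen in Step 4, as a function of $d$ and $\varepsilon$ only. By Lemma A.3, it suffices to bound $K$ for a model $g$ satisfying (2).

**Step 1: a long segment with small cost.** We use the auxiliary variable of slice sampling (Neal, 2003). Draw $X\sim\mu$, then $Z\sim\pi(X)$, then $U$ uniform on $[0,\pi_Z(X)]$.

The set $Q_{k,v}=\{x\in\mathcal X:\pi_k(x)\ge v\}$ is convex, because $\log\pi_k$ is concave. The pair $(Z,U)$ has density $\operatorname{vol}(Q_{k,v})\le1$. Given this pair, $X$ is uniform on $Q_{Z,U}$. Let $X'$ be a conditionally independent copy, and put $X_z=(1-z)X+zX'$.

Let $0\le z\le1/(2d)$. Given $(Z,U,X')$, the point $X_z$ is uniform on a subset of $Q_{Z,U}$ of relative volume $(1-z)^d\ge1/2$. So $X_z$ has density at most $2$, and $\mathbb E\,w(X_z)\le4\varepsilon$.

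Set
$$\Lambda=\log\frac{20K}\varepsilon,\qquad z_0=\frac1{4d},\qquad\kappa=\frac1{48d},\qquad\gamma(\zeta)=X_{z_0(1+\zeta/(8\Lambda))}\quad(|\zeta|\le1).$$
Define $\rho$ by $(2\rho)^d=1/(80K\sqrt\varepsilon)$. Consider three conditions.

1. $U\ge1/(20K)$. This fails with probability at most $0.05$.
2. The averages of $w\circ\gamma$ over $[-1,1]$ and over $[-\kappa,\kappa]$ are both at most $80\varepsilon$. This fails with probability at most $0.1$.
3. $\|X-X'\|_\infty>\rho$. This fails with probability at most $0.74$, by (2) and the bound
$$\mathbb P\{U\le40\sqrt\varepsilon,\ \|X-X'\|_\infty\le\rho\}\le40\sqrt\varepsilon\,K(2\rho)^d=\tfrac12.$$

Fix an outcome satisfying all three, and a coordinate $i$ with $|X_i-X_i'|>\rho$.

**Step 2: the gate is analytic on a disc.** The segment $[X,X']$ lies in $Q_{Z,U}$, so $\ell_j-\ell_Z\le\log(1/U)\le\Lambda$ on it. Write $(\ell_j-\ell_Z)(\gamma(\zeta))=\alpha_j+\eta_j\zeta$. The bounds at $z=0$ and $z=2z_0$ give
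$$|\eta_j|\le(\Lambda-\alpha_j)/(8\Lambda).$$

If $\alpha_j<-3\Lambda$, then $\alpha_j+\eta_j\zeta\le-\Lambda$ on $[-1,1]$. Such experts have total weight at most $Ke^{-\Lambda}\le\varepsilon$. Remove them, and let $\widetilde\pi_j(\zeta)$ be the renormalized weights. Since the cost is bounded by $1$, the new transport cost satisfies $\widetilde w\le w\circ\gamma+\varepsilon$.

The remaining experts have $|\eta_j|\le1/2$. For complex $|\zeta|\le1$, we have $|e^{\eta_j\zeta}|\le e^{1/2}$ and $\operatorname{Re}e^{\eta_j\zeta}\ge e^{-1/2}\cos\frac12$. Hence $\widetilde\pi_j$ is analytic on the closed unit disc, with
$$|\widetilde\pi_j(\zeta)|\le4\widetilde\pi_j(0),\qquad\text{and}\qquad\widetilde\pi_j(\zeta)\ge\widetilde\pi_j(0)/e\ \text{ for real }\zeta.\tag{7}$$

**Step 3: the gate must follow $H$.** Call a remaining expert *fast* if $b_j\circ\gamma$ has slope greater than $3$ in absolute value. A fast expert lies outside $[-1,2]$ on at least half of $[-1,1]$, and there its mass has unit cost. By condition 2 and (7), the fast experts have total weight at most $C\varepsilon$ throughout $[-1,1]$.

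On $[-\kappa,\kappa]$, every other expert stays within $1/(16d)$ of its value at $\zeta=0$. Let $B$ be the set of remaining $j$ with $\operatorname{dist}(b_j(\gamma(0)),I_{2i})\le1/(8d)$, and put
$$q(\zeta)=\sum_{j\in B}\widetilde\pi_j(\zeta),\qquad P(\zeta)=H(\gamma_i(\zeta))/d.$$

Every plan puts mass at least $|P-q|$ on pairs $(a,j)$ for which exactly one of $a\in I_{2i}$ and $j\in B$ holds. Unless $j$ is fast, such a pair is at distance at least $1/(16d)$. Thus $|P-q|\le256\,d^2\,\widetilde w+C\varepsilon$ on $[-\kappa,\kappa]$.

By (7), $|q|\le4$ on the unit disc. Let $q_0$ be its Taylor polynomial of degree $\lceil\Lambda\rceil$. By Cauchy's estimates, $|q-q_0|\le\kappa^{\lceil\Lambda\rceil}\le\varepsilon$ on $[-\kappa,\kappa]$. So, for a universal constant $C_0$,
$$\frac1{2\kappa}\int_{-\kappa}^\kappa|P-q_0|\le C_0d^2\varepsilon.\tag{8}$$

**Step 4: counting oscillations.** The function $P$ alternates between two values at distance $1/(dr)$, on steps of equal length. Measured in steps, the interval $[-\kappa,\kappa]$ has length
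$$N\ge\frac{n\rho}{768\,d^2\Lambda}.$$
It contains at least $(N-3)/2$ disjoint pairs of adjacent complete steps.

The polynomial $q_0$ crosses the midpoint of the two values at most $\lceil\Lambda\rceil$ times. In each pair without a crossing, $|P-q_0|\ge1/(2dr)$ on one whole step. If $N\ge10\lceil\Lambda\rceil$, there are at least $N/4$ such pairs. The left side of (8) is then at least $1/(8dr)$.

Choose $r=\lfloor1/(9C_0d^3\varepsilon)\rfloor$, which is positive when $\varepsilon\le c/d^3$. The last bound would contradict (8), so $N<10\lceil\Lambda\rceil$. This gives $2\rho\le Cd^2\Lambda^2/n$.

Finally, $n\ge cJ/(d^3\varepsilon)$ and $\Lambda\le2\log(K/\varepsilon)$. Therefore
$$K=\frac{(2\rho)^{-d}}{80\sqrt\varepsilon}\ge\frac1{80\sqrt\varepsilon}\Big(\frac{cJ}{d^5\,\varepsilon\log^2(K/\varepsilon)}\Big)^d.\qquad∎$$
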